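\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Convex Variational Principles for the Navier--Stokes Equations\\ on the Two-Dimensional Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brezis--Ekeland principle describes the gradient flow of a convex function as the minimizer of a convex action. It extends to monotone evolutions, but the Navier--Stokes equations are not monotone. This paper shows that the unforced Navier--Stokes equations on the two-dimensional torus are nevertheless the optimal closed-loop system of an undiscounted control problem with a strongly convex, time-invariant cost. For each positive viscosity, one cost serves all initial data of finite enstrophy. The main idea, suggested by the control-theoretic treatment of mirror descent due to Tzen, Raj, Raginsky, and Bach, is to use a nonquadratic value function. We give this function explicitly in terms of the heat semigroup and prove that the Navier--Stokes flow contracts its Bregman divergence. Convex finite-horizon principles also hold under small additive noise, and under any steady force with square-integrable curl provided the cost is discounted when the force is large.
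\end{abstract}

\section{Introduction}

The vorticity $\omega$ of a viscous incompressible fluid on the torus $\mathbb{T}^2=(\mathbb{R}/2\pi\mathbb{Z})^2$ obeys the Navier--Stokes equation
\begin{align}\label{eq:NS}
\partial_t\omega+v_\omega\cdot\nabla\omega=\nu\Delta\omega,\qquad v_\omega:=\nabla^\perp\Delta^{-1}\omega .
\end{align}
Without the transport term, this is the gradient flow $\dot x=-\nabla\phi(x)$ of a convex function $\phi$. By the principle of Brezis and Ekeland \cite{BE} and Nayroles \cite{Nayroles}, such a flow minimizes
\begin{align}\label{eq:BE}
\int_0^T\{\phi(x(t))+\phi^*(-\dot x(t))\}\dif t+\frac12|x(T)|^2
\end{align}
among curves with the same starting point, where $\phi^*$ is the convex conjugate of $\phi$. The action \eqref{eq:BE} is convex, it is written in the original variables, and its integrand does not depend on time or on the initial condition. Fitzpatrick's representation of maximal monotone operators \cite{Fitzpatrick} gives an action with these three properties for monotone evolutions \cite{Visintin,Ghoussoub}.

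However, the variational principles that we know of for the initial value problem of fluid motion each give up one of the three. The self-dual principle of Ghoussoub and Moameni \cite{GM} puts the transport term inside $\phi^*$, which destroys convexity. Brenier \cite{Brenier} obtains a concave problem in dual variables that recovers smooth Euler flows on short time intervals. Later versions of this duality reach longer times by means of base states \cite{ASZ} or time-dependent weights \cite{Vorotnikov} adapted to the solution. An evolution problem can also be convexified by lifting it to a space of measures, as is done in \cite{PRS} for doubly nonlinear equations.

Our starting point is the work of Tzen, Raj, Raginsky, and Bach \cite{TRRB}. They read the terminal cost in \eqref{eq:BE} as the Bellman value function of an infinite-horizon control problem, and they obtain a variational principle for mirror descent by allowing this function to be nonquadratic. Their running cost is in general not convex in the state. In this paper, we show that the same freedom can be used to \emph{create} convexity: with a suitable value function, \eqref{eq:NS} has an action with all three properties, for arbitrarily large initial data.

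\subsection{Brief summary of contributions}

Let $H$ be the space of mean-zero functions in $L^2(\mathbb{T}^2)$, with norm $|\cdot|$. Let $K=C/\nu^2$ for a large absolute constant $C$, and put
\begin{align}\label{eq:V_intro}
V(\omega):=\frac1K\int_0^\infty\Big\{\exp\Big(\frac K2|e^{s\Delta}\omega|^2\Big)-1\Big\}\dif s .
\end{align}
We first prove that the Bregman divergence of $V$ between any two solutions of \eqref{eq:NS} with data in $H$ decreases monotonically, at an exponential rate independent of the data (Theorems~\ref{thm:contraction} and~\ref{thm:quant}). From this we construct a continuous, strongly convex cost $q:H\times H^{-2}\to[0,\infty)$ such that, for every $\omega_0\in H$,
\begin{align*}
V(\omega_0)=\min\Big\{\int_0^\infty q(\omega,\partial_t\omega)\dif t:\ \omega(0)=\omega_0\Big\},
\end{align*}
and the solution of \eqref{eq:NS} is the only minimizer (Theorem~\ref{thm:main}). The same is true on every finite horizon, with terminal cost $V$. The formula for $q$ involves only $V$ and the Navier--Stokes vector field, and does not refer to solutions of the equation.

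A steady force with curl in $H$ can be included in the finite-horizon principle. No discounting is needed when the force is small, and an explicit discount rate suffices otherwise. A quadratic value function is impossible at every discount rate, and discounting cannot be avoided for all forces (Theorem~\ref{thm:obstruction}). We also obtain a convex stochastic control problem for the equation driven by small additive noise (Theorem~\ref{thm:stochastic}). The proofs are given for an abstract class of equations that includes the hyperviscous Navier--Stokes equations on $\mathbb{T}^3$ with dissipation $(-\Delta)^\alpha$, $\alpha>5/4$.

Several ingredients have precedents. The link between convex costs and a two-point inequality for the value function is known from the theory of economic growth; see Mitra and Sorger \cite{MS} for the discrete-time, finite-dimensional case. Our cost is an envelope in the spirit of \cite{Fitzpatrick,MS}. Distances weighted by the exponential of the enstrophy were used by Hairer and Mattingly \cite{HM}, and our flux bound follows the commutator argument of Constantin, E, and Titi \cite{CET}. To our knowledge, the function \eqref{eq:V_intro} and its contraction property are new.

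\section{The deterministic problem}

\subsection{Some preliminaries}\label{ssec:prelim}

Let $H$ be a real separable Hilbert space with norm $|\cdot|$, and let $A\ge I$ be a self-adjoint operator on $H$. Let $\cU\supset H$ be the dual of $D(A)$, with the Hilbert norm $|u|_*:=|A^{-1}u|$. We write $\ip\cdot\cdot$ for both the inner product of $H$ and the pairing between $D(A)$ and $\cU$. Fix $\beta\in[\frac12,1)$ and $c>0$. We assume that $B:H\times D(A^\beta)\to H$ is bilinear and satisfies
\begin{align}
\ip{B(a,b)}{b}&=0,\label{eq:B1}\\
|B(a,b)|&\le c\min\big\{|a|\,|A^\beta b|,\ |A^{\beta-1/2}a|\,|A^{1/2}b|\big\}.\label{eq:B2}
\end{align}
The second bound is required only when $a\in D(A^{\beta-1/2})$. These assumptions are checked for \eqref{eq:NS} in Sec.~\ref{ssec:examples}. Polarizing \eqref{eq:B1} gives
\begin{align}\label{eq:skew}
\ip{B(a,b)}{g}=-\ip{B(a,g)}{b}.
\end{align}
We use \eqref{eq:skew} to define $B(a,b)\in\cU$ for all $a,b\in H$, so that $|B(a,b)|_*\le c|a||b|$. Given a force $f\in H$, we consider
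\begin{align}\label{eq:flow}
\dot x=k(x),\qquad k(x):=-Ax-B(x,x)+f\in\cU .
\end{align}
An \emph{admissible curve} from $x_0\in H$ is a continuous $H$-valued curve of the form $x(t)=x_0+\int_0^tu(s)\dif s$, where the control $u=\dot x$ is locally integrable with values in $\cU$. A \emph{solution} is an admissible curve that satisfies \eqref{eq:flow}. For completeness, we recall the standard existence argument.

\begin{lemma}\label{lm:exist}
For every $x_0\in H$, \eqref{eq:flow} has a solution on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\Pi_n$ be the spectral projection of $A$ onto $[1,n]$. The equation $\dot x_n=\Pi_nk(x_n)$, $x_n(0)=\Pi_nx_0$, is a locally Lipschitz ODE in $\Pi_nH$, and \eqref{eq:B1} gives $|x_n(t)|\le r:=\max\{|x_0|,|f|\}$. By \eqref{eq:B2} and \eqref{eq:skew},
\[
|e^{-tA}B(a,b)|\le ct^{-\beta}|a||b|,\qquad |(I-\Pi_n)e^{-tA}B(a,b)|\le c|a||b|\sup_{\lambda>n}\lambda^\beta e^{-t\lambda}.
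\]
The last supremum tends to zero in $L^1(0,T)$. Duhamel's formula therefore gives
\[
|x_n(t)-x_j(t)|\le o(1)+2cr\int_0^t(t-s)^{-\beta}|x_n(s)-x_j(s)|\dif s
\]
uniformly on $[0,T]$ as $n,j\to\infty$. By the Gr\"onwall inequality for weakly singular kernels \cite[Lemma~7.1.1]{Henry}, $(x_n)$ converges in $C([0,T];H)$. The limit is a solution because $k:H\to\cU$ is continuous.
\end{proof}

\subsection{A candidate value function}\label{ssec:V}

Fix $K>0$. For $t\ge0$, let
\begin{align*}
P_t:=e^{-2tA},\qquad E_t(x):=\exp\Big(\frac K2\ip{x}{P_tx}\Big),\qquad N_t:=\frac{E_t-1}{K},
\end{align*}
and define
\begin{align}\label{eq:V}
N:=N_0,\qquad V(x):=\int_0^\infty N_t(x)\dif t .
\end{align}
On bounded subsets of $H$, the function $N_t$ and each of its derivatives are $O(e^{-2t})$. Thus $V$ is smooth, even, convex, and nonnegative, and $\nabla V(x)=\int_0^\infty E_t(x)P_tx\dif t$. The Cauchy--Schwarz inequality and the spectral theorem give
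\begin{align}\label{eq:pairing}
\int_0^\infty|\ip{P_tg}{v}|\dif t\le\int_0^\infty|A^{1/2}e^{-tA}g|\,|A^{1/2}e^{-tA}A^{-1}v|\dif t\le\frac12|g||v|_*
\end{align}
for $g\in H$ and $v\in\cU$. The map $x\mapsto(E_t(x))_{t>0}$ is smooth from $H$ to $L^\infty(0,\infty)$. Hence $\nabla V$ is smooth from $H$ to $D(A)$, and
\begin{align}\label{eq:gradV}
|\ip{\nabla V(x)}{v}|\le\tfrac12E_0(x)|x||v|_* .
\end{align}
In particular, $\nabla^2V(y)[h,v]$ and $\nabla^3V(y)[h,h,v]$ are defined for $y,h\in H$ and $v\in\cU$. They are the integrals over $t$ of the corresponding derivatives of $N_t$.

The \emph{Bregman divergence} of a differentiable function $F$ is
\[
D_F(x,z):=F(x)-F(z)-\ip{\nabla F(z)}{x-z}.
\]
We also define
\begin{align}\label{eq:G}
G(x,z):=\ip{\nabla V(x)-\nabla V(z)}{k(x)}-\nabla^2V(z)[x-z,k(z)].
\end{align}
The following identities hold in integrated form, the first along admissible curves and the second along pairs of solutions:
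\begin{align}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}V(x(t))=\ip{\nabla V(x(t))}{\dot x(t)},\qquad
\frac{\mathrm d}{\mathrm dt}D_V(x(t),z(t))=G(x(t),z(t)).
\end{align}
Indeed, for $\eta>0$ the function $V_\eta:=\int_\eta^\infty N_t\dif t$ is smooth on $\cU$, so the ordinary chain rule applies to it. We then let $\eta\downarrow0$, using \eqref{eq:pairing} and dominated convergence.

\subsection{The contraction inequality}

The function $V$ is chosen so that the linear part of $k$ contributes exactly $-D_N$ to $G$. We must show that the nonlinear part contributes less. The mechanism is that $B$ conserves $N_0$, so its effect on $N_t$ is controlled by the amount of $|x|^2$ that the linear flow has dissipated by time $t$. The weight $E_t$ decays exponentially in this same quantity.

We need three lemmas. The first gives lower bounds on $D_N$.

\begin{lemma}\label{lm:DN}
Let $x,z\in H$, $h:=x-z$, and $y_s:=z+sh$. Then
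\begin{align}\label{eq:DN}
E_0(z)|h|^2\le2D_N(x,z),\qquad K|h|^4\int_0^1(1-s)^2E_0(y_s)\dif s\le144\,D_N(x,z).
\end{align}
\end{lemma}
\begin{proof}
Put $e_0:=E_0(z)$, $e_1:=E_0(x)$, and $\kappa:=K|h|^2$. Since $\log(e_1/e_0)=K\ip zh+\kappa/2$,
\[
KD_N(x,z)=e_1-e_0-e_0\log\frac{e_1}{e_0}+\frac{\kappa e_0}2\ge(\sqrt{e_1}-\sqrt{e_0})^2+\frac{\kappa e_0}{2}.
\]
This proves the first bound. It also gives
\[
\min\{\kappa,1\}e_1\le2(\sqrt{e_1}-\sqrt{e_0})^2+2\kappa e_0\le4KD_N(x,z).
\]
Next, $E_0(y_s)=e_0^{1-s}e_1^se^{-\kappa s(1-s)/2}$, so
\[
(1-s)^2E_0(y_s)\le\{e_0+s(1-s)e_1\}e^{-\kappa s(1-s)/2}.
\]
The right side is symmetric about $s=\frac12$. Therefore
\begin{align*}
\kappa^2\int_0^1(1-s)^2E_0(y_s)\dif s&\le2\kappa^2\int_0^{1/2}(e_0+se_1)e^{-\kappa s/4}\dif s\\
&\le8\kappa e_0+32\min\{\kappa,1\}e_1\le144\,KD_N(x,z).\qedhere
\end{align*}
\end{proof}

The second lemma bounds $B$ in terms of $\delta_t(g):=\ip{g}{(I-P_t)g}^{1/2}$. Note that
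\begin{align}\label{eq:delta}
|g-P_tg|\le\delta_t(g)\le|g|,\qquad\delta_t(g)^2\ge\tfrac12\min\{t,1\}|g|^2 .
\end{align}

\begin{lemma}\label{lm:B}
For $t>0$ and $a,g\in H$,
\begin{align*}
|B(a,P_tg)|\le\Lambda_t(a)\,\delta_t(g),\qquad\Lambda_t(a):=2c\,t^{-\beta}e^{-t}|a|^{2-2\beta}\delta_t(a)^{2\beta-1}.
\end{align*}
Moreover, $2ct^{-\beta}e^{-t}\delta_t(a)\le\Lambda_t(a)\le2ct^{-\beta}e^{-t}|a|$.
\end{lemma}
\begin{proof}
The last assertion follows from \eqref{eq:delta}. For $\gamma\in[\frac12,1]$, $\lambda\ge1$, and $s=t\lambda$, we have
\[
\lambda^{2\gamma}e^{-4t\lambda}=t^{-2\gamma}\frac{s^{2\gamma}}{e^{2s}-1}\,e^{-2s}(1-e^{-2s})\le t^{-2\gamma}e^{-2t}(1-e^{-2t\lambda}).
\]
Hence $|A^\gamma P_tg|\le t^{-\gamma}e^{-t}\delta_t(g)$. The first bound in \eqref{eq:B2} now gives
\[
|B(a-P_ta,P_tg)|\le ct^{-\beta}e^{-t}\delta_t(a)\delta_t(g)\le\tfrac12\Lambda_t(a)\delta_t(g).
\]
By interpolation,
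\[
|A^{\beta-1/2}P_ta|\le|a|^{2-2\beta}|A^{1/2}P_ta|^{2\beta-1}\le t^{1/2-\beta}|a|^{2-2\beta}\delta_t(a)^{2\beta-1}.
\]
The second bound in \eqref{eq:B2} then gives $|B(P_ta,P_tg)|\le\frac12\Lambda_t(a)\delta_t(g)$.
\end{proof}

The third lemma compares the derivatives of $V$ with the Hessian of $N$.

\begin{lemma}\label{lm:derivatives}
Let $y,h,g\in H$, $M:=K|y|^2$, and $m:=(|h|^2+K\ip yh^2)^{1/2}$, so that $\nabla^2N(y)[h,h]=E_0(y)m^2$. There are a constant $C_\beta\ge1$, depending only on $\beta$, and an absolute constant $L\ge4$ such that the derivatives of $V$ at $y$ satisfy
\begin{align}
|\nabla^3V[h,h,B(y,y)]|+2|\nabla^2V[h,B(y,h)+B(h,y)]|&\le C_\beta cK^{-1/2}E_0(y)m^2,\label{eq:a}\\
|\nabla^2V[h,B(h,h)]|&\le C_\beta c\,E_0(y)\,m|h|^2,\label{eq:b}\\
(1+M)\nabla^2V[h,h]&\le\tfrac L4E_0(y)m^2,\label{eq:c}\\
|\nabla^3V[h,h,g]|&\le2\sqrt{K(1+M)}\,|g|\,\nabla^2V[h,h],\label{eq:d}\\
|\nabla^4V[h,h,g,g]|&\le3K(1+M)|g|^2\,\nabla^2V[h,h].\label{eq:e}
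\end{align}
\end{lemma}
\begin{proof}
Fix $t>0$ and write $p:=P_ty$, $\delta:=\delta_t(y)$, $\sigma:=(1+K\delta^2)^{1/2}$, and $E_t:=E_t(y)$. Since $E_t=E_0e^{-K\delta^2/2}$, it follows from \eqref{eq:delta} that
\begin{align}\label{eq:weight}
\sigma^5E_t\le CE_0e^{-K\delta^2/4}\le CE_0e^{-M\min\{t,1\}/8}
\end{align}
with an absolute constant $C$. Splitting the integral at $t=1$ shows that, for $0\le\gamma<1$,
\begin{align}\label{eq:integral}
\int_0^\infty t^{-\gamma}e^{-t}e^{-M\min\{t,1\}/8}\dif t\le C(\gamma)(1+M)^{\gamma-1}.
\end{align}

\emph{Proof of \eqref{eq:a} and \eqref{eq:b}.} For $v\in\cU$, differentiation gives
\begin{align}
\nabla^2N_t[h,v]&=E_t\big\{\ip{P_th}{v}+K\ip ph\ip pv\big\},\nonumber\\
\nabla^3N_t[h,h,v]&=KE_t\big\{\big(\ip{P_th}h+K\ip ph^2\big)\ip pv+2\ip ph\ip{P_th}v\big\}.\label{eq:third}
\end{align}
Because $|y-p|\le\delta$, we have
\begin{align}\label{eq:ph}
\sqrt K|\ip ph|\le\sqrt K|\ip yh|+\sqrt K\delta|h|\le\sigma m .
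\end{align}
In terms of the seminorm $[v]:=|\ip{P_th}v|+\sigma m\sqrt K|\ip pv|$, this yields
\begin{align}\label{eq:seminorm}
|\nabla^2N_t[h,v]|\le E_t\,[v],\qquad|\nabla^3N_t[h,h,v]|\le2\sqrt K\sigma mE_t\,[v].
\end{align}
For $a,b\in H$, \eqref{eq:skew} and Lemma~\ref{lm:B} give
\begin{align}\label{eq:Bab}
[B(a,b)]\le\Lambda_t(a)|b|\big(|h|+\sigma m\sqrt K\delta\big)\le2\sigma^2m\Lambda_t(a)|b|.
\end{align}
When $b=y$, the factor $|y|$ can be improved to $\delta$. Indeed, $\ip p{B(a,p)}=0$ by \eqref{eq:B1}, so $[B(a,p)]\le|h|\Lambda_t(a)\delta$. Adding \eqref{eq:Bab} with $b=y-p$, we get
\begin{align}\label{eq:Bay}
[B(a,y)]\le3\sigma^2m\Lambda_t(a)\delta .
\end{align}
We apply \eqref{eq:Bay} to $B(y,y)$ and $B(h,y)$, and \eqref{eq:Bab} to $B(y,h)$. Since $\sqrt K\delta\le\sigma$, and $\Lambda_t(h)\delta\le\Lambda_t(y)|h|$ by Lemma~\ref{lm:B}, we obtain from \eqref{eq:seminorm} that
\[
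|\nabla^3N_t[h,h,B(y,y)]|+2|\nabla^2N_t[h,B(y,h)+B(h,y)]|\le(6+4+6)\,\sigma^4E_tm^2\Lambda_t(y).
\]
Furthermore,
\[
\sqrt K\Lambda_t(y)=2ct^{-\beta}e^{-t}M^{1-\beta}(\sqrt K\delta)^{2\beta-1}\le2ct^{-\beta}e^{-t}M^{1-\beta}\sigma .
\]
We integrate over $t$ using \eqref{eq:weight} and \eqref{eq:integral} with $\gamma=\beta$. The factor $M^{1-\beta}$ is cancelled by $(1+M)^{\beta-1}$, and \eqref{eq:a} follows. In the same way, \eqref{eq:b} follows from
\[
|\nabla^2N_t[h,B(h,h)]|\le2\sigma^2E_tm\Lambda_t(h)|h|\le4ct^{-\beta}e^{-t}\sigma^2E_tm|h|^2 .
\]

\emph{Proof of \eqref{eq:c}--\eqref{eq:e}.} Let $n(g):=(\ip{P_tg}g+K\ip pg^2)^{1/2}$. Then
\[
\nabla^2N_t[g,g]=E_tn(g)^2,\qquad n(g)^2\le e^{-2t}(1+M)|g|^2 .
\]
For $t\le1$ we use $n(h)^2\le2\sigma^2m^2$, which follows from \eqref{eq:ph}, together with \eqref{eq:weight} and \eqref{eq:integral} for $\gamma=0$. For $t\ge1$ we use $E_tn(h)^2\le E_0e^{-M/4}e^{-2t}(1+M)m^2$. Each range contributes at most an absolute multiple of $E_0m^2/(1+M)$, which proves \eqref{eq:c}.

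By \eqref{eq:third} and the Cauchy--Schwarz inequality, $|\nabla^3N_t[h,h,g]|\le2\sqrt KE_tn(h)^2n(g)$. Differentiating once more gives
\[
\nabla^4N_t[h,h,g,g]=KE_t\big\{n(h)^2n(g)^2+2\ip{P_th}g^2+4K\ip{P_th}g\ip ph\ip pg\big\},
\]
whose absolute value is at most $3KE_tn(h)^2n(g)^2$. Bounding $n(g)^2$ by $(1+M)|g|^2$ and integrating over $t$ gives \eqref{eq:d} and \eqref{eq:e}.
\end{proof}

For the rest of the paper, we fix $K$ and define $\rho_f$ so that
\begin{align}\label{eq:K}
K\ge(300\,C_\beta c)^2,\qquad\rho_f:=LK|f|^2-\frac1L .
\end{align}

\begin{theorem}\label{thm:contraction}
Assume \eqref{eq:B1}, \eqref{eq:B2}, and \eqref{eq:K}. Then, on all of $H\times H$,
\begin{align}\label{eq:contraction}
G\ \le\ -\tfrac12D_N+LK|f|^2D_V\ \le\ -\tfrac14D_N+\rho_fD_V .
\end{align}
\end{theorem}
\begin{proof}
Fix $x,z$, and put $h:=x-z$ and $y=y_s:=z+sh$. For a $C^2$ function $F$, Taylor's formula reads $D_F(x,z)=\int_0^1(1-s)\nabla^2F(y)[h,h]\dif s$. Since \eqref{eq:G} is linear in $k$, we can write $G=-G_A-G_B+G_f$, where the three terms correspond to the vector fields $Ax$, $B(x,x)$, and $f$.

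\emph{The linear term.} We have $\partial_tN_t(x)=-E_t(x)\ip{P_tx}{Ax}$, so $\ip{\nabla V(x)}{Ax}=N(x)$ for all $x\in H$. Differentiating this identity at $z$ gives
\[
\nabla^2V(z)[h,Az]+\ip{\nabla V(z)}{Ah}=\ip{\nabla N(z)}h .
\]
Hence $G_A=D_N(x,z)$.

\emph{The nonlinear term.} Let $F(s):=\nabla^2V(y)[h,B(y,y)]$. By \eqref{eq:G},
\[
G_B=\int_0^1\nabla^2V(y)[h,B(x,x)]\dif s-F(0).
\]
We substitute $x=y+(1-s)h$ and use $\int_0^1\{F(s)-F(0)\}\dif s=\int_0^1(1-s)F'(s)\dif s$. This gives
\begin{align*}
G_B={}&\int_0^1(1-s)\big\{\nabla^3V(y)[h,h,B(y,y)]+2\nabla^2V(y)[h,B(y,h)+B(h,y)]\big\}\dif s\\
&+\int_0^1(1-s)^2\,\nabla^2V(y)[h,B(h,h)]\dif s .
\end{align*}
We bound the first integral by \eqref{eq:a}. For the second, we use \eqref{eq:b}, the inequality $m|h|^2\le\frac12K^{-1/2}(m^2+K|h|^4)$, and Lemma~\ref{lm:DN}. The result is
\[
|G_B|\le C_\beta cK^{-1/2}\big(1+\tfrac12+72\big)D_N(x,z)\le\tfrac14D_N(x,z).
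\]

\emph{The force.} We have $G_f=\int_0^1(1-s)\nabla^3V(y)[h,h,f]\dif s$ and
\[
2\sqrt{K(1+M)}\,|f|\le\frac{1+M}L+LK|f|^2 .
\]
Thus \eqref{eq:d} and \eqref{eq:c} give $|G_f|\le\frac14D_N+LK|f|^2D_V$.

Adding the three terms proves the first inequality in \eqref{eq:contraction}. The second holds because $D_V\le\frac L4D_N$ by \eqref{eq:c}.
\end{proof}

\subsection{The main result}

We now turn \eqref{eq:contraction} into a cost. Let $\mu:=10^{-5}$. Given a $C^1$ function $R:H\to\mathbb{R}$ that is bounded on bounded sets, define
\begin{align}
\ell_z(x,u)&:=R(z)+\ip{\nabla R(z)}{x-z}-\ip{\nabla V(z)}u-\nabla^2V(z)[x-z,k(z)],\nonumber\\
q(x,u)&:=\sup_{z\in H}\big\{\ell_z(x,u)+\mu|x-z|^2+\mu|u-k(z)|_*^2\big\}.\label{eq:q}
\end{align}
The function $R$ is zero in the undiscounted deterministic problem. It will account for discounting here and for noise in Sec.~\ref{sec:stochastic}.

\begin{lemma}\label{lm:cost}
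Suppose that $G-D_R\le-\frac14D_N$. Then $q$ is finite and continuous on $H\times\cU$, and $q(x,u)-\mu(|x|^2+|u|_*^2)$ is convex. Moreover,
\begin{align}\label{eq:bellman}
q(x,u)+\ip{\nabla V(x)}u-R(x)\ge\mu|u-k(x)|_*^2,
\end{align}
and the left side vanishes if and only if $u=k(x)$.
\end{lemma}
\begin{proof}
The function $q(x,u)-\mu(|x|^2+|u|_*^2)$ is a supremum of affine functions, hence convex. Taking $z=x$ in \eqref{eq:q} gives \eqref{eq:bellman}.

For an upper bound, put $h:=x-z$ and $v:=u-k(x)$. By \eqref{eq:G},
\[
\ell_z(x,u)=R(x)-\ip{\nabla V(x)}{k(x)}+(G-D_R)(x,z)-\ip{\nabla V(z)}v .
\]
We have $|k(x)-k(z)|_*\le|h|+2c|z||h|+c|h|^2$ and $c^2\le K$. Lemma~\ref{lm:DN} gives $|h|^2\le2D_N$, $K|z|^2|h|^2\le4D_N$, and $K|h|^4\le432D_N$. Therefore
\[
\mu|h|^2+\mu|u-k(z)|_*^2\le2702\,\mu D_N+2\mu|v|_*^2\le\tfrac18D_N+2\mu|v|_*^2 .
\]
Using the hypothesis, \eqref{eq:gradV}, and \eqref{eq:DN}, we conclude that
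\begin{align*}
q(x,u)\le R(x)-\ip{\nabla V(x)}{k(x)}+2\mu|v|_*^2+\sup_{z\in H}E_0(z)\Big\{\frac{|z||v|_*}2-\frac{|x-z|^2}{16}\Big\}.
\end{align*}
When $v=0$, the supremum is zero, so the left side of \eqref{eq:bellman} vanishes. When $(x,u)$ ranges over a bounded set, the expression in braces is negative outside a fixed ball of values of $z$. Thus the convex function $q$ is bounded above on bounded sets, and so it is continuous.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:B1}, \eqref{eq:B2}, and \eqref{eq:K}. Let $\rho\ge\rho_f$, which allows $\rho=0$ whenever $\sqrt K|f|\le1/L$. Define $q$ by \eqref{eq:q} with $R=\rho V$. Then $q$ is continuous and strongly convex, and the following hold for every $x_0\in H$:
\begin{enumerate}
\item For every $T>0$, the solution of \eqref{eq:flow} is the unique minimizer of
\begin{align}\label{eq:action}
S_T(x(\cdot)):=\int_0^Te^{-\rho t}q(x(t),\dot x(t))\dif t+e^{-\rho T}V(x(T))
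\end{align}
over admissible curves from $x_0$. The minimum is $V(x_0)$.
\item Suppose that $f=0$ and $\rho=0$. Then $q(0,0)=0$ and $q(x,u)\ge\mu(|x|^2+|u|_*^2)$. The solution of \eqref{eq:flow} is the unique minimizer of
\[
J_\infty(x(\cdot)):=\int_0^\infty q(x(t),\dot x(t))\dif t
\]
over admissible curves from $x_0$. The minimum is $V(x_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lm:cost} applies by Theorem~\ref{thm:contraction}. By \eqref{eq:chain} and \eqref{eq:bellman}, every admissible curve satisfies
\begin{align}\label{eq:gap}
S_T(x(\cdot))-V(x_0)=\int_0^Te^{-\rho t}\big\{q(x,\dot x)+\ip{\nabla V(x)}{\dot x}-\rho V(x)\big\}\dif t\ge\mu\int_0^Te^{-\rho t}|\dot x-k(x)|_*^2\dif t .
\end{align}
The middle expression is zero exactly for solutions, which exist by Lemma~\ref{lm:exist}. There is only one minimizer because $S_T$ is strictly convex where it is finite. This proves item 1, and also shows that solutions are unique.

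In item 2, we have $k(0)=0$ and $\nabla V(0)=0$. Lemma~\ref{lm:cost} gives $q(0,0)=0$, and taking $z=0$ in \eqref{eq:q} gives the lower bound on $q$. If $J_\infty(x(\cdot))<\infty$, then $\int_0^\infty|x|^2\dif t<\infty$, so $V(x(T_j))\to0$ along some sequence $T_j\to\infty$. Hence \eqref{eq:gap} gives
\[
J_\infty(x(\cdot))\ge V(x_0)+\mu\int_0^\infty|\dot x-k(x)|_*^2\dif t .
\]
For the solution, $\int_0^Tq(x,\dot x)\dif t=V(x_0)-V(x(T))\le V(x_0)$ for all $T$, which completes the proof.
\end{proof}

\subsection{Quantitative estimates}

The preceding results yield a stability estimate and an a posteriori error bound. The right side of the error bound depends only on the trial curve, and its constant does not depend on the horizon.

\begin{theorem}\label{thm:quant}
In the setting of Theorem~\ref{thm:main}, let $x(\cdot)$ be the solution from $x_0$.
\begin{enumerate}
\item For every other solution $z(\cdot)$, the function $t\mapsto e^{-\rho_ft}D_V(x(t),z(t))$ is nonincreasing. In particular, if $f=0$, then
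\[
D_V(x(t),z(t))\le e^{-t/L}D_V(x(0),z(0)).
\]
\item For every admissible curve $y(\cdot)$ from $x_0$ and every $T>0$,
\[
\int_0^Te^{-\rho t}\big\{|y-x|^2+|\dot y-\dot x|_*^2\big\}\dif t\le\frac1\mu\big\{S_T(y(\cdot))-V(x_0)\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from \eqref{eq:chain} and \eqref{eq:contraction}. For item 2, we may assume that $S_T(y)<\infty$. The left side, which we call $I$, is then finite by \eqref{eq:gap}. For $0<s<1$, minimality and strong convexity give
\[
S_T(x)\le S_T(x+s(y-x))\le(1-s)S_T(x)+sS_T(y)-\mu s(1-s)I .
\]
Subtract $S_T(x)=V(x_0)$, divide by $s$, and let $s\downarrow0$.
\end{proof}

\subsection{Two obstructions}

The action \eqref{eq:action} departs from \eqref{eq:BE} in having a nonquadratic terminal cost and, for large forces, a discount factor. Both departures are needed in any convex principle that rests on a Bellman inequality.

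\begin{theorem}\label{thm:obstruction}
Let $\tilde V\in C^2(H)$, let $\tilde q:D(A)\times H\to\mathbb{R}\cup\{+\infty\}$ be convex, and let $\rho\in\mathbb{R}$. Suppose that
\[
\tilde q(x,u)+\ip{\nabla\tilde V(x)}u\ge\rho\tilde V(x),
\]
with equality when $u=k(x)$.
\begin{enumerate}
\item If $\tilde V(x)=\frac12\ip{\Sigma x}x$, where $\Sigma$ is bounded, self-adjoint, and injective, then $B(x,x)=0$ for all $x\in D(A)$.
\item If $\rho=0$ and $\tilde q$ is strictly convex, then $k$ has at most one zero in $D(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F(x,u):=\rho\tilde V(x)-\ip{\nabla\tilde V(x)}u$. Fix $x,z\in D(A)$, and let $\zeta_s:=(1-s)(z,k(z))+s(x,k(x))$. Then
\[
F(\zeta_s)\le\tilde q(\zeta_s)\le(1-s)F(\zeta_0)+sF(\zeta_1).
\]
In the setting of item 1, differentiating at $s=0$ gives, with $h=x-z$,
\[
\ip{\Sigma h}{k(z+h)-k(z)}\le\tfrac\rho2\ip{\Sigma h}h .
\]
For fixed $h$, the left side is affine in $z$, so its linear part vanishes. Thus the trilinear form $\tau(a,b,g):=\ip{B(a,b)+B(b,a)}{\Sigma g}$ on $D(A)$ satisfies $\tau(z,h,h)=0$. A form that is symmetric in its first two arguments and antisymmetric in its last two is zero. Hence $\Sigma B(x,x)=0$, which proves item 1.

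For item 2, note that $\tilde q(\cdot,0)\ge0$, with equality at every zero of $k$. A strictly convex function has at most one minimizer.
\end{proof}

The forced Navier--Stokes equations on the torus can have several steady states \cite{Yudovich}, so item 2 applies to them.

\subsection{Examples}\label{ssec:examples}

We use the Sobolev product inequality $\|ab\|_{L^2}\le C\|a\|_{H^{s_1}}\|b\|_{H^{s_2}}$ on $\mathbb{T}^d$, which holds for $s_1,s_2\ge0$ with $s_1+s_2>d/2$.

For \eqref{eq:NS}, we measure time in units of $1/\nu$. We take $H$ to be the mean-zero functions in $L^2(\mathbb{T}^2)$, $A=-\Delta$, and $B(a,b)=\nu^{-1}v_a\cdot\nabla b$. Condition \eqref{eq:B1} holds because $v_a$ is divergence-free. Applying the product inequality to $v_a$ and $\nabla b$ with $(s_1,s_2)=(1,\frac12)$ and $(\frac32,0)$ gives \eqref{eq:B2}, with $\beta=\frac34$ and $c$ an absolute multiple of $1/\nu$. Thus \eqref{eq:V} becomes \eqref{eq:V_intro}. If a source $g\in H$ is added to the right side of \eqref{eq:NS}, then $f=g/\nu$, and $\sqrt K|f|$ is a multiple of the Grashof-type number $|g|/\nu^2$.

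For the hyperviscous equations on $\mathbb{T}^3$, let $H$ be the mean-zero, divergence-free vector fields in $L^2$. Let $A=(-\Delta)^\alpha$, and let $B(a,b)$ be the Leray projection of $\nu^{-1}(a\cdot\nabla)b$. Again \eqref{eq:B1} holds. If $\alpha>5/4$, we can choose $\beta\in[\frac12,1)$ with $2\alpha\beta>5/2$. The pairs $(s_1,s_2)=(0,2\alpha\beta-1)$ and $(2\alpha\beta-\alpha,\alpha-1)$ then give \eqref{eq:B2}. In this case the results cover all initial data of finite energy.

\section{The stochastic problem}\label{sec:stochastic}

We now replace the steady force by additive noise and consider
\begin{align}\label{eq:SNS}
\mathrm dX_t=k(X_t)\dif t+\sqrt{2\varepsilon}\dif W_t,\qquad k(x)=-Ax-B(x,x).
\end{align}
As for mirror Langevin dynamics in \cite{TRRB}, the noise will add a linear function of the horizon to the optimal value. Here, however, the running cost also depends on the noise.

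\subsection{Some preliminaries}

We keep the assumptions \eqref{eq:B1}, \eqref{eq:B2}, and \eqref{eq:K}, with $f=0$. Let $W$ be an $H$-valued Wiener process with trace-class covariance $Q$, on a filtered probability space satisfying the usual conditions. We assume that the noise is small:
\begin{align}\label{eq:small}
\varepsilon K\tr Q\le\frac1{3L}.
\end{align}
The It\^o correction for $V$ is
\[
\Theta(x):=\varepsilon\tr\big(Q\nabla^2V(x)\big)=\varepsilon\sum_i\nabla^2V(x)[g_i,g_i],
\]
where $(g_i)$ is the image of an orthonormal basis under $Q^{1/2}$. The function $\Theta$ is smooth, even, and bounded on bounded sets. Since $\nabla^2V(0)=\frac12A^{-1}$, we have $\Theta(0)=\frac\varepsilon2\tr(QA^{-1})$.

\subsection{A finite-horizon optimal control problem}

Fix $T>0$ and $x_0\in H$. An \emph{admissible control} is a progressively measurable $\cU$-valued process $u$, almost surely integrable on $[0,T]$, such that
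\[
X_t:=x_0+\int_0^tu_s\dif s+\sqrt{2\varepsilon}\,W_t
\]
has continuous paths in $H$ and satisfies $\Ex\int_0^Te^{2K|X_t|^2}\dif t<\infty$. These controls form a convex set. Let $q_\varepsilon$ be the cost \eqref{eq:q} with $R=\Theta(0)-\Theta$. The problem is to minimize
\[
J(u):=\Ex\Big[\int_0^Tq_\varepsilon(X_t,u_t)\dif t+V(X_T)\Big].
\]

\subsection{The main result}

\begin{theorem}\label{thm:stochastic}
Assume \eqref{eq:B1}, \eqref{eq:B2}, \eqref{eq:K}, and \eqref{eq:small}, with $f=0$. Then $q_\varepsilon$ is nonnegative, continuous, and strongly convex. For every $x_0\in H$ and $T>0$,
\[
\min_{u\text{ admissible}}J(u)=V(x_0)+\frac\varepsilon2\tr(QA^{-1})\,T .
\]
The optimal control is unique up to null sets. It is $u_t=k(X_t)$, where $X$ solves \eqref{eq:SNS}.
\end{theorem}
\begin{proof}
By \eqref{eq:e}, \eqref{eq:c}, and \eqref{eq:small},
\[
|\nabla^2\Theta(y)[h,h]|\le\tfrac34L\varepsilon K(\tr Q)\,\nabla^2N(y)[h,h]\le\tfrac14\nabla^2N(y)[h,h].
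\]
Hence $|D_R|\le\frac14D_N$. Theorem~\ref{thm:contraction} gives $G\le-\frac12D_N$, so Lemma~\ref{lm:cost} applies. Since $R(0)=0$ and $\nabla R(0)=0$, taking $z=0$ in \eqref{eq:q} shows that $q_\varepsilon\ge0$.

Let $u$ be admissible. We apply It\^o's formula in $\cU$ to the function $V_\eta$ of Sec.~\ref{ssec:V}, and let $\eta\downarrow0$ using \eqref{eq:pairing} and the continuity of $X$ in $H$. This gives
\[
V(X_T)=V(x_0)+\int_0^T\big\{\ip{\nabla V(X_t)}{u_t}+\Theta(X_t)\big\}\dif t+\sqrt{2\varepsilon}\int_0^T\ip{\nabla V(X_t)}{\mathrm dW_t}.
\]
By \eqref{eq:gradV}, $|\nabla V(x)|^2\le K^{-1}e^{2K|x|^2}$, so the stochastic integral has mean zero. Consequently,
\[
J(u)=V(x_0)+\Theta(0)T+\Ex\int_0^T\big\{q_\varepsilon(X_t,u_t)+\ip{\nabla V(X_t)}{u_t}-R(X_t)\big\}\dif t .
\]
By Lemma~\ref{lm:cost}, the integrand is nonnegative and vanishes exactly when $u_t=k(X_t)$.

It remains to show that \eqref{eq:SNS} has an admissible solution. Let $X^n$ solve the projection of \eqref{eq:SNS} onto $\Pi_nH$, as in Lemma~\ref{lm:exist}. By It\^o's formula and \eqref{eq:B1}, the drift of $Y_t:=e^{2K|X^n_t|^2}$ is at most
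\[
Y_t\big\{-4K|X_t^n|^2+4\varepsilon K\tr Q+16\varepsilon K^2\ip{QX_t^n}{X_t^n}\big\}\le Y_t,
\]
because $4\varepsilon K\tr Q\le1$. After localization, this shows that $X^n$ does not explode and that $e^{-t}Y_t$ is a supermartingale. Hence $\Ex Y_t\le e^{t+2K|x_0|^2}$, and the variables $\sup_{t\le T}|X_t^n|$ are bounded in probability, uniformly in $n$.

The stochastic convolution $Z_t:=\int_0^te^{-(t-s)A}\dif W_s$ has continuous paths in $H$, since $Q$ is trace class and $e^{-tA}$ is a contraction semigroup \cite{DZ}. Thus $\Pi_nZ\to Z$ uniformly on $[0,T]$, almost surely. On the event that $X^n$ and $X^j$ are both bounded by $r$, the Gr\"onwall estimate of Lemma~\ref{lm:exist} applies pathwise. It follows that $X^n$ converges in probability in $C([0,T];H)$ to a solution $X$ of \eqref{eq:SNS}. By Fatou's lemma, $u_t=k(X_t)$ is admissible, and hence optimal. Uniqueness follows from the strict convexity of $J$.
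\end{proof}

\section{Conclusion and future directions}

We have shown that the unforced Navier--Stokes flow on the two-dimensional torus contracts an explicit Bregman divergence, and that it therefore solves an undiscounted convex control problem for all data of finite enstrophy. The cost is nonlocal in space and carries weights that are exponential in the enstrophy, so we make no claim about its numerical efficiency.

Two cases are left open. For no-slip boundary conditions, the natural conserved quantity is the energy, and the corresponding estimates lie at the endpoint $\beta=1$, where \eqref{eq:integral} diverges. For strong noise, the requirements \eqref{eq:K} and \eqref{eq:small} on $K$ are incompatible. It would be interesting to know whether other value functions yield convex principles in these settings, with discounting in the second.

\end{document}
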